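# Cloned sticky coupling as a control variate: variance uniform in the forcing, and self-averaging for weakly interacting particles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite difference estimators of transport coefficients for Euler–Maruyama discretizations of diffusions with additive elliptic noise and a drift that is contractive at infinity. For a bounded forcing of size $\eta$ and a simulation time $T$, the sticky coupling estimator of Darshan, Eberle and Stoltz has asymptotic variance $O(1/(\eta T))$. We couple about $1/\eta$ copies of the reference chain to one perturbed trajectory. Only the copies that have left this trajectory need to be updated, so the expected cost stays within a constant factor of that of a single trajectory. The scheme is Markovian and unweighted, and its variance is $O(1/T)$ uniformly in $\eta$ and in the small time step. The forcing, the observable and a bounded part of the drift need only be measurable.

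For $n$ particles in non-convex confinements, with sufficiently weak interactions on a graph of bounded degree and a small local forcing, we prove more. The variance for a spatial average of local observables of at most linear growth is $O(1/(nT))$, at an expected cost $O(n)$ per step. An Ornstein–Uhlenbeck example shows that order $1/\eta$ copies are needed for these bounds.

## 1 Introduction

A transport coefficient measures how a steady-state average responds to a small forcing of size $\eta$. Nonequilibrium molecular dynamics estimates it by dividing a time average by $\eta$. The variance is then of order $1/(\eta^2T)$ after a simulation time $T$, which is expensive in the linear response regime. See [5] for a recent review.

One remedy is to subtract the same average along a coupled copy of the unforced dynamics. Synchronous coupling gives a variance bounded in $\eta$ when the drift is contractive everywhere [6]. See [4, 18] for stability conditions beyond global contractivity.

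The closest result to ours is the main theorem of Darshan, Eberle and Stoltz [6, 7]. It assumes smooth data, a bounded forcing, and a Lipschitz drift that is contractive only at infinity. Using the sticky coupling of [8, 12], it bounds the asymptotic variance by $O(1/\eta)$ and the bias uniformly in $\eta$. The talk [7] also raises the dependence of the constants on the dimension, and suggests coupling particle systems componentwise.

We improve this theorem in three respects.

* **Forcing.** The factor $1/\eta$ disappears. The coupling remains Markovian, and the expected cost changes by a bounded factor.
* **System size.** For $n$ particles with weak local interactions, the variance of a spatial average decays like $1/n$, uniformly in small $\eta$. The cost per particle is bounded.
* **Regularity.** No derivatives are assumed. Indicator observables and discontinuous forces are allowed.

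We attach $K$ copies of the reference chain, called *clones*, to the same perturbed chain. Each clone is away from it a fraction $O(\eta)$ of the time, so $K\approx1/\eta$ clones are affordable. The clones share their Gaussian noise, however, so averaging over them need not divide the variance by $K$. The key estimate is that two clones are away *simultaneously* a fraction $O(\eta^2)$ of the time. The factor $1/n$ requires, in addition, a bound on mixed differences of the solution of a Poisson equation, uniform in $n$.

Several ideas come from earlier work.

* Conditioning a sticky process on its driving noise goes back to Warren [21].
* Alternative trajectories that branch from a main one appear as "phantoms" in measure-valued differentiation [15], and are recoupled with the main one in [3].
* Concave distances and componentwise reflection are due to Eberle [9]. Distances with a jump at zero appear in [11], and products with Lyapunov functions in [10].
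* For jump processes, spatially local couplings for sensitivities are studied in [2], and couplings of several paths with different parameters in [1].

Likelihood ratio, change of measure and unbiased derivative estimators [13, 19, 20] take a different route and target the derivative directly. To our knowledge, the two-clone estimate and the variance bound below are new.

**Outline.** Section 2 describes the dynamics. Section 3 defines the estimator and states the theorem. Section 4 establishes properties of the coupled chain, which Section 5 uses to bound the bias and variance. Section 6 treats an example, and Section 7 discusses limitations.

## 2 Linear Response for Nonequilibrium Dynamics

### 2.1 The dynamics

Consider a graph on $\{1,\dots,n\}$ with graph distance $\operatorname{dist}$. Let $\mathcal N_i$ consist of $i$ and its neighbours, and suppose $|\mathcal N_i|\le D$. On $(\mathbb R^d)^n$ we consider
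$$dX_t=\big(b(X_t)+\eta F(X_t)\big)\,dt+\sigma\,dW_t,\qquad \sigma=\sqrt{2/\beta}.$$

Fix $L\ge m>0$ and $M\ge0$. A vector field on $\mathbb R^d$ is *admissible* if it is the sum of a measurable field bounded by $L$ and an $L$-Lipschitz field $b^\circ$ such that $|b^\circ(0)|\le L$ and
$$\langle x-y,b^\circ(x)-b^\circ(y)\rangle\le-m|x-y|^2\qquad\text{whenever }|x-y|\ge M.$$
Throughout, we write
$$w(r)=(1+r)\mathbf 1_{\{r>0\}}.$$
We work under either of the following assumptions.

**Assumption 1 (general system).** We have $n=1$ and $b$ is admissible. The functions $F$ and $R$ are measurable, with $|F|\le1$ and $|R(x)|\le1+|x|^q$ for some $q\ge0$. The parameter $\eta$ lies in $(0,\eta_*]$, for an arbitrary fixed $\eta_*$.

After rescaling $F$ and $R$, this contains the setting of [6, 7]. Negative $\eta$ is covered by changing the sign of $F$.

**Assumption 2 (particle system with interaction strength $\varepsilon\le1$).** We have $b_i(x)=\bar b_i(x_i)+v_i(x)$ with every $\bar b_i$ admissible, and $R=\frac1n\sum_iR_i$. The functions $v_i$ and $R_i$ are measurable, $|v_i(0)|\le L$, and
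$$|v_i(x)-v_i(y)|\le\varepsilon\sum_{l\in\mathcal N_i}w(|x_l-y_l|),\qquad |R_i(x)-R_i(y)|\le\sum_{l\in\mathcal N_i}w(|x_l-y_l|).$$
Each $F_i$ is a measurable function of $(x_l)_{l\in\mathcal N_i}$ with $|F_i|\le1$. The parameter $\eta$ lies in $(0,\varepsilon]$, and we set $\eta_*=1$.

An example is a lattice of double-well oscillators with quadratic tails, joined by weak harmonic springs. The drift need not be a gradient.

### 2.2 Transport coefficients in discrete time

For a time step $h$, put $s=\sigma\sqrt h$ and $\mu^\eta(x)=x+h(b+\eta F)(x)$. The Euler–Maruyama chain is
$$X_{k+1}=\mu^\eta(X_k)+sG_{k+1},$$
where the $G_k$ are independent standard Gaussian vectors. We denote its kernel by $P_\eta$ and its invariant probability measure by $\nu_\eta$ (see Proposition 2). The quantity to be estimated is
$$\alpha^h_{R,\eta}=\frac{\nu_\eta(R)-\nu_0(R)}{\eta}.$$
Its continuous-time analogue is $\alpha_{R,\eta}$. The transport coefficient is $\alpha_R=\lim_{\eta\to0}\alpha_{R,\eta}$, when this limit exists.

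## 3 An Estimator Based on Cloned Sticky Coupling

### 3.1 The coupling

We first recall the update of [8]. Given means $y,y'\in\mathbb R^d$, define the *gap* $\rho=|y'-y|$ and the unit vector $e=(y'-y)/\rho$, chosen arbitrarily if $\rho=0$. Let $G$ be standard Gaussian, let $U$ be an independent uniform variable on $[0,1]$, and put $\xi=\langle e,G\rangle$. The *sticky update* is
$$X'=y+sG,\qquad Y'=\begin{cases}X'&\text{if }U\le\exp\!\big(\rho\xi/s-\rho^2/(2s^2)\big),\\ y'+s(G-2\xi e)&\text{otherwise.}\end{cases}\tag{1}$$
Then $Y'$ is Gaussian with mean $y'$ and covariance $s^2\mathrm{Id}$ [8, Section 2.2].

The *cloned chain* $(X_k,Y^1_k,\dots,Y^K_k)$ starts with all components equal to a deterministic point $x_0$. At step $k$, for each site $i$ and each clone $j$, apply (1) with
$$y=\mu_i^\eta(X_k),\qquad y'=\mu^0_i(Y^j_k),\qquad G=G_{k+1,i},\qquad U=U^j_{k+1,i}.$$
All the variables $G_{k,i}$ and $U^j_{k,i}$ are independent. Thus the clones share the Gaussian variables but have their own uniform variables.

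Let $(\mathcal F_k)$ be the filtration generated by these variables. With respect to it, $X$ is Markov with kernel $P_\eta$ and each $Y^j$ is Markov with kernel $P_0$. With $T=Nh$, the estimator is
$$\widehat\Psi^K_{\eta,N}=\frac1{\eta N}\sum_{k=0}^{N-1}\Big[R(X_k)-\frac1K\sum_{j=1}^KR(Y_k^j)\Big].$$
For $n=K=1$, this is the estimator of [6, 7].

### 3.2 Performance of the estimator

We measure cost in *local operations*: evaluating one $b_i$, $F_i$ or $R_i$, drawing a random variable, performing an elementary real operation, or accessing a stored entry.

**Theorem 1.** *There is $\varepsilon_0>0$, depending only on $L,m,M,\beta,d,D$, with the following property. Suppose that Assumption 1 holds, or that Assumption 2 holds with $\varepsilon\le\varepsilon_0$. Then there are $h_0,C>0$ such that, for all $h\le h_0$, all $\eta$ allowed by the assumption and all $K,N\ge1$,*
$$\operatorname{Var}\big(\widehat\Psi^K_{\eta,N}\big)\le\frac{C}{nT}\Big(1+\frac1{K\eta}\Big),\tag{2}$$
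$$\big|\mathbb E\widehat\Psi^K_{\eta,N}-\alpha^h_{R,\eta}\big|\le\frac CT.\tag{3}$$
*The estimator can be sampled with at most $CnN(1+K\eta)$ local operations in expectation. As $N\to\infty$, the variable $\sqrt T(\widehat\Psi^K_{\eta,N}-\alpha^h_{R,\eta})$ converges in law to a centred Gaussian with variance at most $Cn^{-1}(1+1/(K\eta))$.*

*The constants $h_0$ and $C$ depend only on $L,m,M,\beta,d$, on an upper bound for $|x_0|^2/n$, and on $(q,\eta_*)$ or $D$, according to the assumption.*

With $K=\lceil1/\eta\rceil$, the variance is therefore $O(1/(nT))$ and the expected cost per step is $O(n)$.

**Remark.** Under the smoothness hypotheses of [6, 7], where $n=1$, those works give $|\alpha^h_{R,\eta}-\alpha_{R,\eta}|\le Ch$ and $|\alpha_{R,\eta}-\alpha_R|\le C\eta$. With $K=\lceil1/\eta\rceil$ and $T\ge1$, the root mean square error for $\alpha_R$ is then $O(T^{-1/2}+h+\eta)$. An accuracy $\delta$ costs $O(\delta^{-3})$ operations, whereas the bound for one clone gives $O(\delta^{-4})$.

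**Notation.** From now on, $C$ has the dependence stated in the theorem and may change from line to line. We reduce $\varepsilon_0$ finitely many times. We write
$$r^j_{k,i}=|X_{k,i}-Y^j_{k,i}|,\qquad \langle Z\rangle=\frac1N\sum_{k<N}\mathbb EZ_k.$$
When a single step is considered, the index $k$ is dropped and a prime denotes the value after the step. The clones are exchangeable. We may always refer to a second clone, since adding one does not affect the others.

## 4 Properties of the Coupled Dynamics

### 4.1 Ergodicity

Set $\kappa=m/2$ and $A=(L+\kappa)M+2L+2\eta_*$. Set $\gamma=0$ under Assumption 1 and $\gamma=3\varepsilon$ under Assumption 2. We may assume $\gamma D\le\min(1,\kappa/2)$.

For $h\le\min(1,m/L^2)$ and $r_l=|x_l-y_l|$,
$$|\mu_i^\eta(x)-\mu_i^\eta(y)|\le(1-\kappa h)r_i+Ah\mathbf 1_{\{r_i>0\}}+\gamma h\sum_{l\in\mathcal N_i}w(r_l).\tag{4}$$
This also holds for $\eta=0$. Indeed, the map $\mathrm{Id}+hb^\circ$ multiplies distances $r\ge M$ by at most $(1-2mh+L^2h^2)^{1/2}\le1-\kappa h$, and smaller distances by at most $1+Lh$. The other terms are bounded directly from the assumptions.

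Taking $y=0$ in (4) gives
$$|\mu^\eta(x)|\le(1-\kappa h/2)|x|+Ch\sqrt n.\tag{5}$$

Write $V_p(x)=1+|x|^p$ for even $p\ge2$.

**Proposition 2.** *The kernels $P_0$ and $P_\eta$, and the cloned chain, each have a unique invariant probability measure and are geometrically ergodic with polynomial weights of any order. Moreover, $\nu_\eta(|x|^2)\le Cn$.*

*Proof.* By (5), $V_p$ is a Lyapunov function for $P_0$ and $P_\eta$. Hence $V_p(x)+\sum_jV_p(y^j)$ is one for the cloned chain.

Suppose the current state lies in a bounded set. The density of $X'$ on the unit ball is then bounded below. So is the conditional probability that all clones equal $X'$, given $X'$ in that ball. The kernel therefore dominates a multiple of a fixed probability measure on the diagonal, and Harris's theorem [14] applies. The same argument applies to $P_0$ and $P_\eta$.

Finally, (5) and convexity give $P_\eta(|\cdot|^2)(x)\le(1-\kappa h/2)|x|^2+Chn$. Integrating against $\nu_\eta$ gives the moment bound. ∎

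We shall not need any uniformity of the rate in this proposition.

### 4.2 One clone

Define
$$\lambda=\frac{2A+1}{2\sigma^2},\qquad B=(A+\kappa/2)e^{\lambda(1+2A/\kappa)},\qquad B_1=(2A+1)B,\qquad \Lambda=1+2B.$$
Let $h_0=\min\{1/2,\,m/L^2,\,1/(2\sigma^2\lambda^2)\}$ and assume $h\le h_0$. Put
$$f(r)=r+\frac B\lambda(1-e^{-\lambda r}),\qquad g(r)=f(r)+B_1h\mathbf 1_{\{r>0\}}.$$
The function $g$ is increasing, and $r\le g(r)\le C(r+h)\mathbf 1_{\{r>0\}}\le Cw(r)$.

**Lemma 3.** *Consider a sticky update with gap $\rho$, and let $r'=|X'-Y'|$.*

*(a) We have $\mathbb Er'=\rho$ and $\operatorname{Var}g(r')\le Ch$.*

*(b) We have $r'\le\rho+2s|G|$ and*
$$\mathbb P(r'>0\mid G)\le\frac\rho s(1+|G|),\qquad \mathbb E[g(r')\mid G]\le C\rho(1+|G|)^2.$$

*(c) Suppose that $r,\delta\ge0$ satisfy*
$$\rho\le(1-\kappa h)r+Ah\mathbf 1_{\{r>0\}}+h\delta.\tag{6}$$
*Then*
$$\mathbb Eg(r')\le g(r)-\tfrac\kappa2hw(r)+\Lambda h\delta.\tag{7}$$

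*Proof.* (a) Separation requires $\xi<\rho/(2s)$, and then $Y'-X'=(\rho-2s\xi)e$. Let $\varphi$ be the standard normal density. On $(0,\infty)$, the variable $r'$ has density
$$r\longmapsto\frac1{2s}\Big[\varphi\Big(\frac{r-\rho}{2s}\Big)-\varphi\Big(\frac{r+\rho}{2s}\Big)\Big].$$
By the reflection principle, $r'$ has the law of $\mathsf B_{h\wedge\tau}$. Here $\mathsf B$ is a Brownian motion started at $\rho$ with variance $4\sigma^2$ per unit time, and $\tau$ is its hitting time of $0$. Thus $\mathbb Er'=\rho$ and $\mathbb E(r'-\rho)^2\le4s^2$. Since $f$ is Lipschitz, (a) follows.

(b) The bound on $r'$ is immediate. The conditional probability of separation is at most $\min\{1,\rho|\xi|/s+\rho^2/(2s^2)\}$, which gives the second bound. The third follows from $g(r')\le C(\rho+s(1+|G|))\mathbf 1_{\{r'>0\}}$.

(c) Since $2\sigma^2f''(r)=-B_1e^{-\lambda r}$, Itô's formula gives
$$\mathbb Eg(r')=f(\rho)+B_1h-B_1\,\mathbb E\Big[\int_0^{h\wedge\tau}e^{-\lambda\mathsf B_t}dt+h\mathbf 1_{\{\tau\le h\}}\Big].$$
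The bracket is at least $\int_0^he^{-\lambda\mathsf B_{t\wedge\tau}}dt$. By Jensen's inequality, its mean is at least $he^{-\lambda\rho}$. Hence
$$\mathbb Eg(r')\le\tilde f(\rho):=f(\rho)+B_1h(1-e^{-\lambda\rho}).$$
The function $\tilde f$ is concave and vanishes at $0$. Because $h\le h_0$, it satisfies $1\le\tilde f'(r)\le1+2Be^{-\lambda r}$. This proves (7) for $r=0$.

For $r>0$, monotonicity and concavity give
$$\tilde f(\rho)\le\tilde f(r)+h\tilde f'(r)(A-\kappa r+\delta)\le g(r)+h\big(A-\kappa r-Be^{-\lambda r}+\Lambda\delta\big).$$
It remains to check that $A+\kappa/2-\kappa r/2\le Be^{-\lambda r}$. The left side is nonpositive for $r\ge1+2A/\kappa$. For smaller $r$, the inequality follows from the choice of $B$. ∎

### 4.3 Two clones

The distances of two clones may be driven by the same noise. Their product then has a positive covariance term, which the contraction (7) does not absorb. Their minimum has no such term, and we use it to compensate.

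**Lemma 4.** *Consider two sticky updates whose Gaussian vectors are equal or independent. Their uniform variables are independent of each other and of the Gaussian vectors. Suppose that $(\rho_j,r_j,\delta_j)$ satisfies (6) for $j=1,2$. Write $g_j=g(r_j)$, $g_j'=g(r_j')$, $w_j=w(r_j)$, and*
$$I=\mathbf 1_{\{r_1>0,\,r_2>0\}},\qquad \mathcal E=\delta_1w_2+\delta_2w_1+\delta_1\delta_2.$$
*Then, with $C$ depending only on $\kappa,A,\sigma,d$,*
$$\mathbb E[g_1'\wedge g_2']\le g_1\wedge g_2-\tfrac\kappa2hI+Ch\mathcal E,\tag{8}$$
$$\mathbb E[g_1'g_2']\le g_1g_2-\tfrac\kappa4hw_1w_2+ChI+Ch\mathcal E.\tag{9}$$

*Proof.* Assume $r_1\le r_2$. Given the Gaussian vectors, $r_1'$ and $r_2'$ are independent. Lemma 3(b) therefore gives
$$\mathbb E[g_1'g_2']\le C\rho_1\rho_2,\qquad \mathbb E[g_1'\wedge g_2']\le\mathbb E\big[g_1'\mathbf 1_{\{r_2'>0\}}\big]\le C\rho_1\rho_2/s.\tag{10}$$

We first prove (8). If $r_2=0$, then $\rho_j\le h\delta_j$ for both $j$, and (10) suffices. If $r_2>0$, bound the minimum by $g_1'$ and apply (7), using $w_1\ge I$ and $w_2\ge1$.

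We next prove (9). If $r_1=0$, then $\rho_1\rho_2\le Ch\delta_1(w_2+\delta_2)$, and (10) again suffices.

If $r_1>0$, then $I=1$. Put $\bar g_j=g_j-\kappa hw_j/2$. Applying (7) with $\rho=\delta=0$ shows that $0\le\bar g_j\le g_j$. By Lemma 3(a), the covariance of $g_1'$ and $g_2'$ is at most $Ch$. Hence
$$\mathbb E[g_1'g_2']\le(\bar g_1+\Lambda h\delta_1)(\bar g_2+\Lambda h\delta_2)+Ch\le\bar g_1\bar g_2+Ch\mathcal E+Ch.$$
Moreover,
$$\bar g_1\bar g_2\le\tfrac12(\bar g_1g_2+g_1\bar g_2)=g_1g_2-\tfrac\kappa4h(w_1g_2+w_2g_1).$$
Finally, $w_1g_2+w_2g_1\ge r_1+r_2+2r_1r_2\ge w_1w_2-1$. ∎

**Proposition 5.** *For all $N$ and all sites $i,l$,*
$$\langle w(r^1_i)\rangle\le C\eta,\qquad \langle w(r_i^1)\,w(r_l^2)\rangle\le C\eta^2.$$

For $n=1$ and a Lipschitz drift, the first bound is essentially contained in [8].

*Proof.* By (4) and $|F_i|\le1$, the update of clone $j$ at site $i$ satisfies (6) with $r=r_i^j$ and
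$$\delta=\eta+\gamma\sum_{l\in\mathcal N_i}w(r_l^j).$$
Let $S_1$ and $S_2$ be the maxima over sites of the two averages in the statement. They are finite by (5).

Sum (7) over time, recalling that all distances vanish initially. This gives $\frac\kappa2S_1\le\Lambda(\eta+\gamma DS_1)$. Hence $S_1\le C\eta$ when $\varepsilon_0$ is small.

Next add to (9) the multiple of (8) that cancels the term in $I$. Apply the result to clone $1$ at site $i$ and clone $2$ at site $l$, and sum over time. With $C'$ depending only on $\kappa,A,\sigma,d$, we obtain
$$\tfrac\kappa4S_2\le C'\big[2(\eta S_1+\gamma DS_2)+\eta^2+2\eta\gamma DS_1+\gamma^2D^2S_2\big]\le C\eta^2+3C'\gamma DS_2.$$
The last term is absorbed when $\varepsilon_0$ is small. ∎

### 4.4 Computational cost

Store $X$ and only those coordinates $Y^j_i$ that differ from $X_i$. Call a pair $(j,i)$ *active* if $r_l^j>0$ for some $l\in\mathcal N_i$. By Proposition 5, the time-averaged expected number of active pairs is at most $CnK\eta$. These pairs can be listed from the stored coordinates and updated individually. They are also the only pairs that contribute to $R(X)-R(Y^j)$.

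All inactive pairs at site $i$ have the same mean $\mu_i^0(X)$. Given $G_i$, they separate independently with a common probability $\pi_i$, and those that separate move to the same point. Their gap is at most $\eta h$, so Lemma 3(b) gives $\mathbb E\pi_i\le C\eta\sqrt h$.

To update them, draw a Bernoulli$(\pi_i)$ subset of $\{1,\dots,K\}$ by sampling the geometric gaps between its elements, and discard the active labels. This takes at most $C(1+K\,\mathbb E\pi_i)$ operations on average. Summing over sites and steps proves the cost bound in Theorem 1.

## 5 Proof of the Bounds on the Bias and Variance

By Proposition 2, the central limit theorem for $V$-uniformly ergodic chains [17, Theorem 17.0.1] applies to functions of the cloned chain with polynomial growth. Once (2) and (3) are proved, Fatou's lemma bounds the limiting variance. It therefore remains to prove (2) and (3).

### 5.1 Finite-horizon Poisson equations

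Define
$$Q_k=nR(X_k)-\frac1K\sum_jnR(Y_k^j),\qquad S=h\sum_{k<N}Q_k,$$
so that $\widehat\Psi^K_{\eta,N}=S/(\eta nT)$. For $0\le k\le N$, let
$$u_k^\eta=h\sum_{t=0}^{N-k-1}P_\eta^t(nR),\qquad u_k=u_k^0,\qquad \Delta_k=u_k^\eta-u_k,\qquad \psi_k=(P_\eta-P_0)u_k.$$
We have $\Delta_N=0$ and $\Delta_k=P_\eta\Delta_{k+1}+\psi_{k+1}$. Hence
$$\Delta_k=\sum_{t=0}^{N-k-1}P_\eta^t\psi_{k+t+1}.\tag{11}$$

By the Markov property,
$$\Phi_k:=\mathbb E\Big[h\sum_{t=k}^{N-1}Q_t\,\Big|\,\mathcal F_k\Big]=\Delta_k(X_k)+\frac1K\sum_j\big[u_k(X_k)-u_k(Y_k^j)\big].\tag{12}$$
In particular $\mathbb ES=\Delta_0(x_0)$. Invariance gives $\nu_\eta(u_0^\eta)=nT\nu_\eta(R)$, and likewise for $\eta=0$. Therefore
$$\eta nT\big(\mathbb E\widehat\Psi^K_{\eta,N}-\alpha^h_{R,\eta}\big)=\big[\Delta_0(x_0)-\nu_\eta(\Delta_0)\big]-\big[\nu_\eta(u_0)-\nu_0(u_0)\big].\tag{13}$$
Keeping the function $u_0$ fixed, Proposition 2 also gives
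$$\nu_\eta(u_0)-\nu_0(u_0)=\lim_{N'\to\infty}\frac1{N'}\sum_{k<N'}\mathbb E\big[u_0(X_k)-u_0(Y^1_k)\big].\tag{14}$$

### 5.2 General systems

Suppose that Assumption 1 holds. We need to insert polynomial weights into Proposition 5 without losing any power of $\eta$.

**Lemma 6.** *Fix an even $p\ge2$, and let $\mathcal V=V_p(X)+V_p(Y^1)+V_p(Y^2)$. The following hold with constants that may also depend on $p$.*

*(a) We have $\langle\mathbf 1_{\{r^1>0\}}\mathcal V\rangle\le C\eta$ and $\langle\mathbf 1_{\{r^1>0,\,r^2>0\}}\mathcal V\rangle\le C\eta^2$.*

*(b) Let $P\in\{P_0,P_\eta\}$ and $|\phi_t|\le V_p$. Every finite sum $\mathcal U=h\sum_{t\ge0}P^t\phi_t$ satisfies*
$$|\mathcal U(x)-\mathcal U(y)|\le Cg(|x-y|)\big(V_p(x)+V_p(y)\big).$$

*Proof.* From (5), convexity, the Gaussian moments and Young's inequality, we get $PV_p\le(1-\kappa h/4)V_p+Ch$. In particular, all moments are bounded uniformly in time. Conditionally on the current state, we also have
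$$\mathbb E\mathcal V'\le\mathcal V+Ch,\qquad \operatorname{Var}\mathcal V'\le Ch\mathcal V^{2-2/p},\qquad \mathcal V'\le C\mathcal V(1+|G|)^p.\tag{15}$$
The second bound is the Gaussian Poincaré inequality applied to each marginal. The third follows from (1).

We treat two choices together:

1. $H=g(r^1)$, $\;I=\mathbf 1_{\{r^1>0\}}$, $\;\mathcal E=\eta$;
2. $H=g(r^1)\wedge g(r^2)$, $\;I=\mathbf 1_{\{r^1>0,\,r^2>0\}}$, $\;\mathcal E=\eta(w(r^1)+w(r^2))+\eta^2$.

By Lemmas 3 and 4, both satisfy $\mathbb EH'\le H-\frac\kappa2hI+Ch\mathcal E$ and $\operatorname{Var}H'\le Ch$. We claim that
$$\mathbb E[H'\mathcal V']\le H\mathcal V-\tfrac\kappa4hI\mathcal V+Ch(H+I)+Ch\mathcal E\mathcal V.\tag{16}$$

Suppose first that $I=1$. By (15),
$$\mathbb EH'\,\mathbb E\mathcal V'\le H\mathcal V-\tfrac\kappa2h\mathcal V+ChH+Ch\mathcal E\mathcal V.$$
The covariance of $H'$ and $\mathcal V'$ is at most $Ch\mathcal V^{1-1/p}\le\frac\kappa4h\mathcal V+Ch$. This gives (16).

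Suppose next that $I=0$, say $r^1=0$. Lemma 3(b) and (15) give
$$\mathbb E\big[g((r^1)')\,\mathcal V'\big]\le C\eta h\mathcal V.\tag{17}$$
This suffices for the first choice, and for the second when $r^2>0$. For the second choice with $r^1=r^2=0$, conditional independence gives $\mathbb E[H'\mid G]\le C\eta^2h^{3/2}(1+|G|)^3$, as in (10). Together with (15), this completes the proof of (16).

Sum (16) over time. For the first choice, Proposition 5 gives the first bound of (a), for every $p$. For the second choice, Proposition 5 gives $\langle H+I\rangle\le C\eta^2$. The first bound of (a), with $p+2$ in place of $p$, gives $\langle\mathcal E\mathcal V\rangle\le C\eta^2$. This proves (a).

For (b), use (1) to couple two chains $X,Y$ with the same kernel $P$, started at $x$ and $y$. By (4), condition (6) holds with $\delta=0$. Summing (7) gives $h\sum_t\mathbb Ew(r_t)\le Cg(|x-y|)$. The proof of (16) applies to the first choice with $\mathcal E=0$ and $\mathcal V=V_p(X)+V_p(Y)$. Summing it gives
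$$|\mathcal U(x)-\mathcal U(y)|\le h\sum_t\mathbb E[I_t\mathcal V_t]\le Cg(|x-y|)\,\mathcal V_0.\qquad∎$$

*Proof of (2) and (3) under Assumption 1.* Choose an even $p\ge\max(2,q)$. Lemma 6(b) gives
$$|u_k(x)-u_k(y)|\le Cg(|x-y|)\big(V_p(x)+V_p(y)\big).\tag{18}$$
Couple $P_\eta(x,\cdot)$ and $P_0(x,\cdot)$ by (1). Then (17) and (18) give $|\psi_k|\le C\eta hV_p$. By (11) and Lemma 6(b),
$$|\Delta_k(x)-\Delta_k(0)|\le C\eta V_{p+2}(x).\tag{19}$$

The first bracket in (13) is $O(\eta)$ by (19) and the moment bounds. The second is $O(\eta)$ by (14), (18) and Lemma 6(a). This proves (3).

For the variance, set
$$\Xi_k=\frac1K\sum_j\mathbf 1_{\{r^j_k>0\}}\big(V_{p+2}(X_k)+V_{p+2}(Y^j_k)\big).$$
Expanding the square and applying Lemma 6(a) gives $\langle\Xi^2\rangle\le C(\eta/K+\eta^2)$. We have $|Q_k|\le C\Xi_k$. By (12), (18) and (19), we also have $\operatorname{Var}\Phi_k\le C\eta^2+C\,\mathbb E\Xi_k^2$. Consequently,
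$$\operatorname{Var}S\le2h\sum_{k<N}\operatorname{Cov}(Q_k,\Phi_k)\le h\sum_{k<N}\big(\mathbb EQ_k^2+\operatorname{Var}\Phi_k\big)\le CT\Big(\eta^2+\frac\eta K\Big).$$
Dividing by $(\eta T)^2$ proves (2). ∎

### 5.3 Particle systems

Suppose now that Assumption 2 holds. We shall split the variance into one term per site. To bound these terms, we need to know how an increment of $u_k$ at one site depends on the other sites.

Put
$$\theta=\frac1{2D},\qquad c_{il}=\sum_a\theta^{\operatorname{dist}(i,a)+\operatorname{dist}(l,a)},$$
with the convention $\theta^\infty=0$. Since $\sum_a\theta^{\operatorname{dist}(i,a)}\le2$, the symmetric matrix $(c_{il})$ has row sums at most $4$. Also $c_{ii}\ge1$.

Decompose $u_k=\sum_au_{k,a}$, where $u_{k,a}=h\sum_{t<N-k}P_0^tR_a$. For two configurations $x,y$, write $r_l=|x_l-y_l|$. A vector of $\mathbb R^d$ *placed at site $i$* is identified with the configuration that equals it at $i$ and vanishes elsewhere. Finally, let $\mathcal Gu(x)=\mathbb Eu(x+sG)$, so that $P_\eta u=(\mathcal Gu)\circ\mu^\eta$.

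**Lemma 7 (first differences).** *Let $\omega_l\ge0$ satisfy $\omega_i\le\theta^{-4}\omega_l$ whenever $i\in\mathcal N_l$. Let $P\in\{P_0,P_\eta\}$, and suppose that $|\phi_t(x)-\phi_t(y)|\le\sum_l\omega_lw(r_l)$ for all $x,y,t$. Then every finite sum $\mathcal U=h\sum_{t\ge0}P^t\phi_t$ satisfies*
$$|\mathcal U(x)-\mathcal U(y)|\le\frac4\kappa\sum_l\omega_lg(r_l).$$

*Proof.* Couple two chains with kernel $P$ site by site, using (1). By (4), inequality (7) applies at site $i$ with $\delta_i=\gamma\sum_{l\in\mathcal N_i}w(r_l)$. For $\varepsilon_0$ small,
$$\Lambda\sum_i\omega_i\delta_i\le\Lambda\gamma D\theta^{-4}\sum_l\omega_lw(r_l)\le\frac\kappa4\sum_l\omega_lw(r_l).$$
Multiply (7) by $\omega_i$, and sum over sites and time. ∎

Take $\omega_l=\theta^{4\operatorname{dist}(l,a)}$, and then sum over $a$. This gives
$$|u_{k,a}(x)-u_{k,a}(y)|\le C\sum_l\theta^{4\operatorname{dist}(l,a)}g(r_l),\qquad |u_k(x)-u_k(y)|\le C\sum_lg(r_l).\tag{20}$$
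Couple Gaussian vectors with means $x$ and $y$ by (1), and use Lemma 3(b). For $u=u_{k,a}$ or $u=u_k$, we obtain
$$|\mathcal Gu(x)-\mathcal Gu(y)|\le C\sum_lr_l.\tag{21}$$

**Lemma 8 (second differences).** *If $z$ is placed at a site $i$ and $|z|\le1$, then*
$$|u_{k,a}(x+z)-2u_{k,a}(x)+u_{k,a}(x-z)|\le C\big(|z|^{3/2}+h\big).$$

*Proof.* Since $N$ is arbitrary, we may take $k=0$. We separate the noise at site $i$ from the rest. With $G_{t,i}$ placed at site $i$, define
$$Z_0=x,\qquad Z_{t+1}=\mu^0(Z_t)+s(G_{t+1}-G_{t+1,i}),\qquad \mathsf W_t=s\sum_{t'=1}^tG_{t',i}.$$
The processes $Z$ and $\mathsf W$ are independent, and neither depends on $z$. The process $\bar X_t=Z_t+z+\mathsf W_t$ satisfies $\bar X_{t+1}=\bar X_t+hb(Z_t)+sG_{t+1}$.

Let $t_0=\min(N,\lceil1/h\rceil)$. Telescoping $\mathbb Eu_{t,a}(\bar X_t)$, and using $u_{t,a}=hR_a+P_0u_{t+1,a}$, gives
$$u_{0,a}(x+z)=\sum_{t=0}^{t_0}\mathbb E\chi_t(Z_t,z+\mathsf W_t).$$
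Here $\chi_{t_0}(Z,y)=u_{t_0,a}(Z+y)$ and, for $t<t_0$,
$$\chi_t(Z,y)=hR_a(Z+y)+\mathcal Gu_{t+1,a}\big(Z+y+hb(Z+y)\big)-\mathcal Gu_{t+1,a}\big(Z+y+hb(Z)\big).$$

For $y$ placed at site $i$, Assumption 2 gives $\sum_l|b_l(Z+y)-b_l(Z)|\le C(1+|y|)$. By (21),
$$|\chi_t(Z,y)-\chi_t(Z,0)|\le Ch(1+|y|)\qquad\text{for }t<t_0.$$
By (20), the same bound holds for $t=t_0$ without the factor $h$. If $t_0=N$, then $\chi_{t_0}=0$. Otherwise $1\le t_0h\le2$.

For $1\le t\le t_0$, the Gaussian density $p_t$ of $\mathsf W_t$ on $\mathbb R^d$ satisfies
$$\int(1+|y|)\,|p_t(y-z)-2p_t(y)+p_t(y+z)|\,dy\le C\min\Big(1,\frac{|z|^2}{th}\Big)\le C\frac{|z|^{3/2}}{(th)^{3/4}}.$$
Condition on $Z_t$ and subtract $\chi_t(Z_t,0)$, which does not change the second difference in $z$. The term $t=0$ contributes at most $Ch$. The other terms contribute at most
$$C|z|^{3/2}\Big(1+h\sum_{1\le t<t_0}(th)^{-3/4}\Big)\le C|z|^{3/2}.\qquad∎$$

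We now interpolate between this regularity and the spatial decay in (20). The dyadic argument is the one behind Marchaud's inequality [16].

**Lemma 9 (mixed differences).** *If $x_i=y_i$ and $z$ is placed at site $i$, then*
$$|u_k(x+z)-u_k(x)-u_k(y+z)+u_k(y)|\le C(|z|+\sqrt h)\sum_lc_{il}\,w(r_l)^{1/2}.$$

*Proof.* Changing one site at a time, we may assume that $x$ and $y$ differ only at a site $l\ne i$. We may also assume $z\ne0$. Fix $a$, and for $z'$ placed at site $i$ define
$$\phi(z')=u_{k,a}(x+z')-u_{k,a}(y+z'),\qquad \varpi=\theta^{4\operatorname{dist}(l,a)}w(r_l).$$
By (20),
$$\sup|\phi|\le C\varpi,\qquad |\phi(z)-\phi(0)|\le C(|z|+\sqrt h)\,\theta^{4\operatorname{dist}(i,a)}.\tag{22}$$
We claim that
$$|\phi(z)-\phi(0)|\le C(|z|+\sqrt h)\,\varpi^{1/3}.\tag{23}$$

If $\varpi\ge1$, use the second bound in (22). If $|z|+\sqrt h\ge\varpi^{2/3}$, use the first. In the remaining case, choose an integer $J\ge0$ with $\varpi^{2/3}/2<2^J|z|\le\varpi^{2/3}<1$. We have the identity
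$$\phi(z)-\phi(0)=2^{-J}\big[\phi(2^Jz)-\phi(0)\big]-\sum_{j=0}^{J-1}2^{-j-1}\big[\phi(2^{j+1}z)-2\phi(2^jz)+\phi(0)\big].$$
By (22) and Lemma 8, its right side is bounded in absolute value by
$$C|z|\varpi^{1/3}+C|z|(2^J|z|)^{1/2}+Ch.$$
In this case $h\le\sqrt h\,\varpi^{1/3}$, so (23) follows.

Take the geometric mean of (23) and the second bound in (22), with weights $3/4$ and $1/4$. This gives
$$|\phi(z)-\phi(0)|\le C(|z|+\sqrt h)\,\theta^{\operatorname{dist}(i,a)+\operatorname{dist}(l,a)}\,w(r_l)^{1/4}.$$
Sum over $a$ and use $w^{1/4}\le w^{1/2}$. ∎

**Lemma 10.** *For all $k,x,y$, we have $|\Delta_k(x)-\Delta_k(y)|\le C\eta\sum_lg(r_l)$.*

*Proof.* By (21), $|\nabla_i\mathcal Gu_k|\le C$. We claim that
$$|\nabla_i\mathcal Gu_k(x)-\nabla_i\mathcal Gu_k(y)|\le C\sum_lc_{il}w(r_l).\tag{24}$$
If $x_i\ne y_i$, this holds because $c_{ii}w(r_i)\ge1$. If $x_i=y_i$, apply Lemma 9 to the formula
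$$\nabla_i\mathcal Gu_k(x)=s^{-1}\,\mathbb E\big[G_i\big(u_k(x+sG)-u_k(x+sG-sG_i)\big)\big].$$

Next, write
$$\psi_k(x)=\eta h\int_0^1\sum_iF_i(x)\cdot\nabla_i\mathcal Gu_k\big(\mu^{t\eta}(x)\big)\,dt.$$
By Assumption 2 and (4),
$$|F_l(x)-F_l(y)|+w\big(|\mu_l^{t\eta}(x)-\mu_l^{t\eta}(y)|\big)\le C\sum_{l'\in\mathcal N_l}w(r_{l'}).$$
Together with (24) and $\sum_ic_{il}\le4$, this gives $|\psi_k(x)-\psi_k(y)|\le C\eta h\sum_lw(r_l)$. Apply Lemma 7 with constant weights to (11). ∎

*Proof of (3) under Assumption 2.* By Lemma 10 and $\nu_\eta(|x|^2)\le Cn$, the first bracket in (13) is $O(\eta n)$. The second is $O(\eta n)$ by (14), (20) and Proposition 5. ∎

*Proof of (2) under Assumption 2.* The martingale $\mathbb E[S\mid\mathcal F_k]=h\sum_{t<k}Q_t+\Phi_k$ has orthogonal increments. Hence
$$\operatorname{Var}S=\sum_{k<N}\mathbb E\operatorname{Var}(\Phi_{k+1}\mid\mathcal F_k).\tag{25}$$

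*Step 1: splitting over sites.* Fix $k$, condition on $\mathcal F_k$, and write $u=u_{k+1}$ and $\Delta=\Delta_{k+1}$. The variable $\Phi_{k+1}$ is a function of the $n$ independent blocks $(G_i,U_i^1,\dots,U_i^K)$. Let a tilde denote the outcome after block $i$ is resampled independently, and put
$$\Gamma_i^j=u(X')-u(\tilde X')-u\big((Y^j)'\big)+u\big((\tilde Y^j)'\big).$$
By Lemma 10, $\mathbb E|\Delta(X')-\Delta(\tilde X')|^2\le C\eta^2h$. The Efron–Stein inequality and (12) therefore give
$$\operatorname{Var}(\Phi_{k+1}\mid\mathcal F_k)\le\sum_i\Big[C\eta^2h+\mathbb E\Big(\frac1K\sum_j\Gamma_i^j\Big)^2\Big].\tag{26}$$

*Step 2: one clone at one site.* Define the $\mathcal F_k$-measurable quantities
$$\zeta_l^j=\eta+\sum_{l'\in\mathcal N_l}w(r^j_{l'}),\qquad \bar\zeta_i^j=\sum_lc_{il}\zeta_l^j.$$
Let $\mathbf G=(G,\tilde G_i)$ collect all the Gaussian variables of this step. We claim that
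$$\mathbb E(\Gamma_i^j)^2\le Ch\,\bar\zeta_i^j,\qquad \big\|\mathbb E\big[|\Gamma_i^j|\,\big|\,\mathbf G\big]\big\|_{L^2}\le C\sqrt h\,\bar\zeta_i^j.\tag{27}$$
We drop the index $j$ while proving this.

The coordinates $X_i',\tilde X_i'$ are Gaussian with the same mean and covariance $s^2\mathrm{Id}$, and so are $Y_i',\tilde Y_i'$. Thus (20) gives $\mathbb E\Gamma_i^2\le Ch$. If the pair $(j,i)$ is active, then $\bar\zeta_i\ge1$ and (27) follows.

Suppose that $(j,i)$ is inactive, and put $\Theta=1+|G_i|+|\tilde G_i|$. The gap at site $i$ is at most $\eta h$. The four coordinates above therefore lie within $C\sqrt h\,\Theta$ of $\mu_i^\eta(X)$. Apply Lemma 9 if $r_i'=\tilde r_i'=0$, and (20) otherwise. In both cases,
$$|\Gamma_i|\le C\sqrt h\,\Theta\Big[w(\tilde r_i')^{1/2}+\sum_lc_{il}w(r_l')^{1/2}\Big].$$
Set $\mathcal W=w(\tilde r_i')+\sum_lc_{il}w(r_l')$. The inequality $w^{1/2}\le w$ and the Cauchy–Schwarz inequality give, respectively,
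$$|\Gamma_i|\le C\sqrt h\,\Theta\,\mathcal W,\qquad \Gamma_i^2\le Ch\,\Theta^2\,\mathcal W.\tag{28}$$

For every site $l$,
$$\mathbb E[w(r_l')\mid\mathbf G]\le C\zeta_l(1+|G_l|)^2.$$
Indeed, if $(j,l)$ is active, then $\zeta_l\ge1$ and the gap is at most $C\zeta_l$, so the pathwise bound in Lemma 3(b) suffices. If $(j,l)$ is inactive, the gap is at most $\eta h$, and the two conditional bounds in Lemma 3(b) apply. The analogous estimate holds for $\tilde r_i'$.

Minkowski's inequality now gives $\|\mathbb E[\mathcal W\mid\mathbf G]\|_{L^4}\le C\bar\zeta_i$. Together with (28) and Hölder's inequality, this proves (27).

*Step 3: summation.* For $j\ne j'$, the variables $\Gamma_i^j$ and $\Gamma_i^{j'}$ are independent given $\mathbf G$. By (27),
$$\big|\mathbb E[\Gamma_i^j\Gamma_i^{j'}]\big|\le Ch\,\bar\zeta_i^j\,\bar\zeta_i^{j'}.$$
Proposition 5 gives $\langle\bar\zeta_i^j\rangle\le C\eta$ and $\langle\bar\zeta_i^j\bar\zeta_i^{j'}\rangle\le C\eta^2$. Inserting these estimates into (25) and (26), we obtain
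$$\operatorname{Var}S\le CT\sum_i\Big(\eta^2+\frac1{K^2}\sum_j\langle\bar\zeta_i^j\rangle+\frac1{K^2}\sum_{j\ne j'}\langle\bar\zeta_i^j\bar\zeta_i^{j'}\rangle\Big)\le CnT\Big(\eta^2+\frac\eta K\Big).$$
Dividing by $(\eta nT)^2$ proves (2) and completes the proof of Theorem 1. ∎

## 6 Illustration: Independent Ornstein–Uhlenbeck Particles

The following example shows that (2) is sharp, up to a constant, for $1\le K\le\lceil1/\eta\rceil$. In particular, the factor $1/\eta$ in [6, 7] cannot be removed by a better analysis of the one-clone estimator.

**Proposition 11.** *Let $d=1$, $b_i(x)=-x_i$, $F_i=1$, $R_i(x)=x_i$ and $x_0=0$. There are $c,\eta_0>0$, depending only on $\beta$, such that for all $\eta\le\eta_0$, $h\le h_0$ and $n,K\ge1$,*
$$\liminf_{N\to\infty}\,T\operatorname{Var}\big(\widehat\Psi^K_{\eta,N}\big)\ge\frac c{nK\eta}.$$

*Proof.* The sites are independent, so it suffices to take $n=1$. Given the whole Gaussian sequence, the clones are independent and identically distributed. The law of total variance then gives $\operatorname{Var}\widehat\Psi^K_{\eta,N}\ge K^{-1}\operatorname{Var}\widehat\Psi^1_{\eta,N}$. So we may also take $K=1$.

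By induction, $r_k=X_k-Y_k\ge0$, and the gap is $\rho_k=(1-h)r_k+\eta h$. By Lemma 3(a), the variables $\mathsf M_{k+1}=r_{k+1}-\rho_k$ are martingale differences. They satisfy
$$h\sum_{k<N}(r_k-\eta)=\sum_{k=1}^N\mathsf M_k-r_N.$$
Since $r_N$ is bounded in $L^2$, it suffices to show that $q_N=T^{-1}\sum_{k=1}^N\mathbb E\mathsf M_k^2$ has lower limit at least $c\eta$.

By Proposition 5, $\pi:=\langle\mathbf 1_{\{r>0\}}\rangle\le C_1\eta$ for some constant $C_1$. Put $\ell=1/(8C_1)$ and $\phi(r)=e^{-r/\ell}$, and assume $\eta\le\ell$. Taylor's formula gives
$$\mathbb E\phi(r_{k+1})\le\mathbb E\phi(\rho_k)+\frac{\mathbb E\mathsf M_{k+1}^2}{2\ell^2}.$$
If $r_k=0$, then $\phi(\rho_k)-\phi(r_k)\le-\eta h/(2\ell)$. If $r_k>0$, then $\phi(\rho_k)-\phi(r_k)\le h(r_k/\ell)e^{-r_k/(2\ell)}\le h$. Summing over time yields
$$-\frac1T\le-\frac\eta{2\ell}(1-\pi)+\pi+\frac{q_N}{2\ell^2}\le-C_1\eta+\frac{q_N}{2\ell^2}.$$
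Hence $\liminf_Nq_N\ge2\ell^2C_1\eta$. ∎

## 7 Extensions and Perspectives

* **Time step error.** Theorem 1 concerns the response $\alpha^h_{R,\eta}$ of the discretized dynamics. The discretization error does not depend on the coupling or on $K$. We have not estimated it for discontinuous data or uniformly in $n$.
* **Strong or long-range interactions.** The constants, including $1/\varepsilon_0$, can be exponentially large in the non-convexity of a single particle. The factor $1/n$ is proved only for weak interactions on graphs of bounded degree.
* **Other dynamics.** Singular Lennard-Jones forces and kinetic Langevin dynamics are not covered. Each would need a replacement for Lemma 3(c).
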